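# Minimax Estimation of Traces and Ridge-type Weights for Arbitrary Dimension and Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weights of ridge-type estimators of a covariance matrix $\Sigma$ are built from estimators of $\mathrm{tr}\,\Sigma$ and $\mathrm{tr}\,\Sigma^2$. We find exact asymptotic minimax risks for the traces and for the weights, without assuming bounded eigenvalues or a limiting ratio of dimension to sample size $n$. On every fixed multiplicative neighborhood of a spectrum, the U-statistic for $\mathrm{tr}\,\Sigma^k$ is asymptotically minimax under squared error if $r^{k-2}/n^k\to0$, where $r=(\mathrm{tr}\,\Sigma)^2/\mathrm{tr}\,\Sigma^2$. This condition is automatic for $k\le2$ and is sharp at the identity matrix. The result holds for normal distributions, and for the worst case over a non-normal linear model with bounded kurtosis. When $\Sigma$ stays away from sphericity, we also find the minimax regret over all ridge-type estimators with data-dependent weights. The Fisher–Sun weight attains it under normality, and a U-statistic weight attains it for truncated regret in the non-normal model. The lower bounds come from an identity that also strengthens the Cramér–Rao inequality for normal sample eigenvalues.

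*Key words and phrases:* Covariance matrix, effective rank, high dimension, information inequality, minimaxity, non-normal distribution, ridge-type estimator.

## 1 Introduction

Ridge-type covariance estimators and many high-dimensional tests rely on estimators of a few spectral moments. The variances of these estimators have been computed in many settings. Much less is known about whether they can be improved, because the Cramér–Rao bound misses the terms that dominate in high dimension.

Let $x_1,\dots,x_N$ be i.i.d. $p$-vectors with covariance matrix $\Sigma$. Let $n=N-1$, and let $S$ be the unbiased sample covariance matrix. Write
$$\theta_k=\mathrm{tr}\,\Sigma^k,\qquad a_k=\theta_k/p,\qquad \tau=a_2/a_1^2-1,\qquad r=\theta_1^2/\theta_2=p/(1+\tau).$$
Thus $\tau$ measures departure from sphericity and $r$ is an effective rank. Srivastava (2005) used
$$\hat a_1=\frac{\mathrm{tr}\,S}{p},\qquad \hat a_2=\frac{n^2}{(n-1)(n+2)p}\Big\{\mathrm{tr}\,S^2-\frac{(\mathrm{tr}\,S)^2}{n}\Big\}.$$
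Put $T=\max(\hat a_2/\hat a_1^2-1,0)$. Following Ledoit and Wolf (2004), Fisher and Sun (2011) and Kubokawa and Srivastava (2013) studied $wS+(1-w)\hat a_1I$. Apart from our truncation of $T$ at zero, their weights are
$$w_{FS}=\frac{nT}{nT+p+T+1},\qquad w_{KS}=\frac{nT}{nT+p}.$$
Kubokawa and Srivastava proved that under normality both are optimal up to $O(n^{-1})$, among random weights obeying certain order conditions. They obtained a similar result for $w_{KS}$ without normality. Their work leads to three questions.

(I) Under normality, the variance of $\hat a_2$ is about $8a_4/(np)+4a_2^2/n^2$. Only the first term is the Cramér–Rao bound. Can a biased estimator reduce the second? What is the best possible accuracy for $a_k$?

(II) With bounded spectral moments, the cost of estimating the weights turns out to be of order $(np)^{-1}$, so it is hidden in an $O(n^{-1})$ remainder. What is the smallest cost over all data-dependent weights, and which weight attains it?

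(III) Do the answers require normality, a growth relation between $n$ and $p$, or bounded spectral moments? The last assumption excludes strong factors.

Section 2 answers (I) for every spectrum with $r^{k-2}/n^k\to0$. For $a_2$ this is no restriction. Section 3 answers (II) for every dimension and every spectrum with $\tau$ bounded away from zero. Under normality $w_{FS}$ is asymptotically minimax, while $w_{KS}$ in general is not. Both sections also treat the worst case over a non-normal model, which addresses (III). The main proofs are in Section 4.

The closest earlier results are as follows. Koltchinskii (2024) proved efficiency for smooth trace functionals of normal data when the effective rank is small compared with $n$, where the Cramér–Rao term dominates. Kong and Valiant (2017) bounded the error of unbiased estimators of $\theta_k$. Using a lower bound of Li, Nguyen and Woodruff (2014), they identified $p^{1-2/k}$ as the sample size needed for constant relative error. When $p/n$ converges, Deitmar (2025) gave rates and a central limit theorem for estimators of analytic trace functionals, and Onatski, Moreira and Hallin (2013) found power envelopes for testing sphericity. These works do not give the minimax constant when higher-order variance terms matter.

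Our method borrows the higher-order scores of Bhattacharyya (1946) and the differential-inequality argument of Hodges and Lehmann (1951). The scores resemble the signed cycles of Banerjee and Ma (2022). The key step is that, for orthogonally invariant statistics, each of these higher-order scores acts exactly as a first-order score.

## 2 Efficient Estimators of Traces

Fix $\kappa\ge0$. We consider the model
$$x_j=\mu+Fu_j,\qquad \Sigma=FF^t,\qquad E[u_j]=0,\qquad \mathrm{Cov}(u_j)=I_p, \tag{2.1}$$
where $F$ is any nonsingular $p\times p$ matrix and the $u_j$ are i.i.d. We assume
$$E\Big[\prod_l u_{jl}^{m_l}\Big]=\prod_lE[u_{jl}^{m_l}]\ \text{ whenever }\sum_l m_l\le4,\qquad E[u_{jl}^4]\le3+\kappa. \tag{2.2}$$
This enlarges the model of Kubokawa and Srivastava (2013), who take $F$ symmetric and the fourth moments equal.

For positive definite $\Sigma_0$ and $\varepsilon>0$, let $\Theta$ be the set of $\Sigma$ whose eigenvalues can be matched with those of $\Sigma_0$ so that all ratios lie in $[e^{-\varepsilon},e^{\varepsilon}]$. The eigenvectors are unrestricted. Let $\mathcal P_\kappa$ be the set of distributions satisfying (2.1) and (2.2) with $\Sigma\in\Theta$, and let $\mathcal N$ be its normal subfamily.

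All limits are taken as $n\to\infty$ with $k,\kappa,\varepsilon$ fixed. The dimension $p$ and the matrix $\Sigma_0$ may depend on $n$ in any way.

For a set $I$ of indices, write $\sigma_I=\prod_{i\in I}\sigma_i$. We begin with a finite-sample inequality.

**Theorem 2.1** *Assume normality, and let the eigenvalues $\sigma_1,\dots,\sigma_p$ of $\Sigma$ be distinct. Let $h$ be a function of the eigenvalues of $S$ with finite variance and mean $\psi(\sigma_1,\dots,\sigma_p)$. Then, for all $n$ and $p$,*
$$\mathrm{Var}(h)\ge\sum_{j=1}^p\frac{2(j-1)!}{n(n+2)\cdots(n+2j-2)}\sum_{|I|=j}\sigma_I^2\Big\{\sum_{i\in I}\frac{\partial\psi/\partial\sigma_i}{\prod_{l\in I\setminus\{i\}}(\sigma_i-\sigma_l)}\Big\}^2 .$$

The term $j=1$ is the Cramér–Rao bound. The other terms also involve only first derivatives of $\psi$. This is what makes the underlying identity usable for minimax bounds.

Let $\phi_k(y_1,\dots,y_j)=\sum y_1^{m_1}\cdots y_j^{m_j}$, where the sum is over positive integers with $m_1+\dots+m_j=k$. Define
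$$V_k(\Sigma)=\frac{\kappa k^2}{n}\theta_{2k}+\sum_{j=1}^k\frac{2k^2}{jn^j}\sum_{i_1,\dots,i_j=1}^p\phi_k(\sigma_{i_1},\dots,\sigma_{i_j})^2. \tag{2.3}$$
For example,
$$V_2=\frac{4(2+\kappa)\theta_4}{n}+\frac{4\theta_2^2}{n^2},\qquad V_3=\frac{9(2+\kappa)\theta_6}{n}+\frac{18(\theta_2\theta_4+\theta_3^2)}{n^2}+\frac{6\theta_2^3}{n^3}.$$
Since $V_k$ is homogeneous with nonnegative coefficients, its maximum on $\Theta$ is $e^{2k\varepsilon}V_k(\Sigma_0)$.

Let $U_k$ be the U-statistic with kernel
$$2^{-k}\,\mathrm{tr}\prod_{l=1}^k(x_{2l-1}-x_{2l})(x_{2l-1}-x_{2l})^t.$$
It is unbiased for $\theta_k$ and does not depend on $\Sigma_0$, $\varepsilon$ or $\kappa$.

**Theorem 2.2** (i) *There are $C$ and $n_0$, depending only on $k$ and $\kappa$, such that under (2.1) and (2.2),*
$$\mathrm{Var}(U_k)\le(1+Cn^{-1/2})V_k(\Sigma)\qquad\text{for all } n\ge n_0,\ p \text{ and } \Sigma.$$

(ii) *Assume that*
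$$r(\Sigma_0)^{k-2}/n^k\to0. \tag{2.4}$$
*Then, with the infimum taken over all estimators,*
$$\inf_{\delta}\sup_{\mathcal P_\kappa}E[(\delta-\theta_k)^2]\ \sim\ \sup_{\mathcal P_\kappa}E[(U_k-\theta_k)^2]\ \sim\ e^{2k\varepsilon}V_k(\Sigma_0). \tag{2.5}$$
*For $\kappa=0$, the same holds with $\mathcal N$ in place of $\mathcal P_0$.*

**Remark 2.1** Condition (2.4) always holds for $k\le2$. For $k\ge3$ it holds for every $\Sigma_0$ if $n/p^{1-2/k}\to\infty$, and this range cannot be enlarged. Indeed, let $\Sigma_0=I$ and $p^{k-2}/n^k\ge c>0$. Then $V_k(I)\ge2kcp^2$, whereas the constant estimator $p$ has risk at most $(e^{k\varepsilon}-1)^2p^2$. So (2.5) fails for small $\varepsilon$.

Put $\tilde a_2=U_2/p$. The closed form of Himeno and Yamada (2014) for this statistic can be rewritten as
$$\tilde a_2=\frac{(n-1)(n+2)}{(n+1)(n-2)}\,\hat a_2-\frac{\sum_{j=1}^N(y_j-\bar y)^2}{(n-1)(n-2)p},\qquad y_j=\|x_j-\bar x\|^2. \tag{2.6}$$

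**Corollary 2.1** *The estimator $\hat a_2$ is asymptotically minimax on $\mathcal N$, for all sequences $p$ and $\Sigma_0$. Under (2.1) and (2.2), for large $n$ and with $C$ depending only on $\kappa$,*
$$E|\hat a_2-a_2|\le C\{(a_4/(np))^{1/2}+a_2/n\}. \tag{2.7}$$

**Proof.** Under normality, completeness gives $\hat a_2=E[\tilde a_2\mid\bar x,S]$. The first claim follows from Theorem 2.2.

In general, formula (4.4) below gives
$$E[\hat a_2]-a_2=\frac{n}{N(N+1)p}\sum_l(E[u_{1l}^4]-3)(F^tF)_{ll}^2=O(a_2/n).$$
Hence the nonnegative quantity subtracted in (2.6) has mean $O(a_2/n)$. Since $\hat a_2\ge0$, we get $E|\hat a_2-\tilde a_2|=O(a_2/n)$. Now apply Theorem 2.2(i). □

The bound (2.7) is the order asked for in Remark 2.1 of Kubokawa and Srivastava (2013). It needs no relation between $n$ and $p$.

## 3 Minimaxity of Ridge-type Estimators

Consider all estimators $\widehat\Sigma=w_1S+w_2\hat a_1I$, where $w_1$ and $w_2$ are arbitrary measurable functions of the data. Define the regret by
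$$\mathrm{Reg}(\widehat\Sigma)=\frac1p\mathrm{tr}(\widehat\Sigma-\Sigma)^2-\min_{c_1,c_2}\frac1p\mathrm{tr}(c_1S+c_2I-\Sigma)^2 .$$
The subtracted term does not depend on $\widehat\Sigma$, so differences of expected regret are differences of risk. Put
$$\alpha=(w_1+w_2)\hat a_1,\qquad d^2=\mathrm{tr}(S-\hat a_1I)^2/p,\qquad b=\mathrm{tr}[S(\Sigma-a_1I)]/p.$$
Since $I$ and $S-\hat a_1I$ are orthogonal,
$$\mathrm{Reg}(\widehat\Sigma)=(\alpha-a_1)^2+(w_1d^2-b)^2/d^2, \tag{3.1}$$
where the last term is zero if $d=0$. The definition of $\hat a_2$ gives
$$d^2=\hat a_2-\hat a_1^2+\frac pn\hat a_1^2+\frac{n-2}{n^2}\hat a_2. \tag{3.2}$$

Let $v=a_2-a_1^2$, $D=v+(p/n)a_1^2$ and $q=\mathrm{tr}[\Sigma^2(\Sigma-a_1I)^2]/p$. Define
$$\rho(\Sigma)=\frac{(2+\kappa)a_2}{np}+\frac1D\Big\{\frac{(2+\kappa)q}{np}+\frac{4a_2^2}{n^2}\Big\},\qquad \bar\rho=\sup_{\Theta}\rho. \tag{3.3}$$
The only condition on the spectrum is the following.

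(A) There is a constant $\tau_0>0$ such that $\tau(\Sigma)\ge\tau_0$ for all $\Sigma\in\Theta$.

Under (A) we have $v\asymp a_2$. We also have $q\asymp a_4$, because $|\sqrt q-\sqrt{a_4}|\le a_1\sqrt{a_2}\le\{a_4/(1+\tau)\}^{1/2}$. It follows that
$$a_2/n\le\sqrt{D\rho},\qquad a_2/(np)=o(\sqrt{D\rho}). \tag{3.4}$$

**Lemma 3.1** *Assume (A), and let $W=\tilde a_2-2a_1\hat a_1+a_1^2-b$. Then $E[W]=0$ and, uniformly on $\mathcal P_\kappa$,*
$$E[W^2]\le(1+o(1))\Big\{\frac{(2+\kappa)q}{np}+\frac{4a_2^2}{n^2}\Big\},\qquad E[(\hat a_1-a_1)^2]\le\frac{(2+\kappa)a_2}{np}.$$
*Also $d^2/D\to1$ and $(\tilde a_2-\hat a_1^2)/v\to1$ in probability, uniformly on $\mathcal P_\kappa$.*

The lemma and the lower bounds of this section are proved in Section 4.

### 3.1 Case of normal distributions

Let $\widehat\Sigma_{FS}$ and $\widehat\Sigma_{KS}$ be the estimators with weights $w_{FS}$ and $w_{KS}$.

**Theorem 3.1** *Assume (A), and take $\kappa=0$ in (3.3). Then*
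$$\inf_{w_1,w_2}\sup_{\mathcal N}E[\mathrm{Reg}(\widehat\Sigma)]\ \sim\ \sup_{\mathcal N}E[\mathrm{Reg}(\widehat\Sigma_{FS})]\ \sim\ \bar\rho .$$
*Moreover, uniformly on $\mathcal N$,*
$$E[\mathrm{Reg}(\widehat\Sigma_{KS})]-E[\mathrm{Reg}(\widehat\Sigma_{FS})]=\frac{a_2^2v^2}{n^2D^3}+o(\rho). \tag{3.5}$$

**Proof of the upper bound and (3.5).** Both estimators have $\alpha=\hat a_1$. When $T>0$, (3.2) gives
$$w_{FS}d^2=\hat a_2-\hat a_1^2-\frac{2w_{FS}\hat a_2}{n^2},\qquad w_{KS}d^2=\hat a_2-\hat a_1^2+\frac{(n-2)w_{KS}\hat a_2}{n^2}.$$
Let $\widehat W=E[W\mid\bar x,S]$. Then $E[\widehat W]=0$, $E[\widehat W^2]\le E[W^2]$ and
$$\hat a_2-\hat a_1^2-b=\widehat W-(\hat a_1-a_1)^2.$$

Let $G$ be the event that $\hat a_1/a_1$ and $\hat a_2/a_2$ are both within $n^{-1/4}$ of one. These ratios have variances $O((nr)^{-1})$ and $O(n^{-1})$. For polynomials of fixed degree in normal variables, all $L^K$ norms are equivalent. Hence, for every $K$,
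$$P(G^c)=O(n^{-K}),\qquad P(\hat a_1<a_1/2)=O((nr)^{-K}).$$
For the same reason, $(\hat a_1-a_1)^2$ has $L^2$ norm $O(a_2/(np))$.

On $G$ we have $T>0$ for large $n$, $d^2=D(1+o(1))$ and $w_{KS}=(v/D)(1+o(1))$. By (3.4), up to errors of $L^2$ norm $o(\sqrt{D\rho})$, we have on $G$
$$w_{FS}d^2-b=\widehat W,\qquad w_{KS}d^2-b=\widehat W+\frac{a_2v}{nD}.$$
Also $E[\widehat W^21_{G^c}]=o(D\rho)$. Both claims therefore follow from Lemma 3.1, once we show that $Q=(wd^2-b)^2/d^2$ satisfies $E[Q1_{G^c}]=o(\rho)$ for either weight $w$.

We have $0\le w\le1$, $wd^2\le2\hat a_2$ and $b^2\le vd^2$. Thus $Q\le4\hat a_2+2v$. Since $D\le a_2(1+r/n)$, we have $\rho\ge4a_2/\{n(n+r)\}$. The Cauchy–Schwarz inequality now handles the case $r\le2n$, and also the event $\{\hat a_1<a_1/2\}$.

If $r>2n$ and $\hat a_1\ge a_1/2$, then $d^2\ge(p/n-1)\hat a_1^2\ge D/12$. So $Q\le C(\hat a_2^2+b^2)/D$, whose $L^2$ norm is $O(a_2^2/D)=O(n^2\rho)$. The Cauchy–Schwarz inequality applies again. □

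**Example 3.1** Assume (A). Suppose that $p/n$ and the moments $a_1,\dots,a_4$ of $\Sigma_0$ have positive finite limits. Then $\rho$ and the leading term in (3.5) are both of exact order $n^{-2}$ on $\Theta$. Hence, for large $n$, $\widehat\Sigma_{FS}$ has smaller risk than $\widehat\Sigma_{KS}$ throughout $\mathcal N$, and $\widehat\Sigma_{KS}$ is not asymptotically minimax for regret.

### 3.2 Case of non-normal distributions

Without normality the bias of $\hat a_2$ matters at this order, so we use
$$\widetilde\Sigma=\tilde wS+(1-\tilde w)\hat a_1I,\qquad \tilde w=\max(\tilde a_2-\hat a_1^2,0)/d^2,$$
with $\tilde w=0$ if $d=0$. Weights based on $\tilde a_2$ were studied by Ikeda, Kubokawa and Srivastava (2016). Four moments give little control of rare small values of $d^2$, so we truncate the regret.

**Theorem 3.2** *Assume (A). Then*
$$\lim_{M\to\infty}\liminf_{n\to\infty}\ \inf_{w_1,w_2}\sup_{\mathcal P_\kappa}E[\min\{\mathrm{Reg}(\widehat\Sigma)/\bar\rho,\,M\}]=1, \tag{3.6}$$
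*and, for every $M$,*
$$\limsup_{n\to\infty}\sup_{\mathcal P_\kappa}E[\min\{\mathrm{Reg}(\widetilde\Sigma)/\bar\rho,\,M\}]\le1.$$

**Proof of the upper bound.** By Lemma 3.1 and (3.4), there are $\eta_n\to0$ such that, with probability tending to one uniformly,
$$\tilde a_2>\hat a_1^2,\qquad d^2\ge(1-\eta_n)D,\qquad (\hat a_1-a_1)^2\le\eta_n\sqrt{D\rho}.$$
On this event, (3.1) gives
$$\mathrm{Reg}(\widetilde\Sigma)\le(\hat a_1-a_1)^2+\frac{(|W|+\eta_n\sqrt{D\rho})^2}{(1-\eta_n)D}.$$
The right side has mean at most $(1+o(1))\rho$. The complementary event contributes $o(1)$ to the truncated expectation. □

## 4 Proofs

**[1] Second moments of traces.** Let $A_1,\dots,A_j$ be independent centered symmetric $m\times m$ matrices, each satisfying
$$E[A_{ab}A_{cd}]=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}. \tag{4.1}$$
Let $B_l$ and $B_l'$ be powers of one symmetric matrix, and put
$$\Gamma=\sum_{\pi}E\big[\mathrm{tr}(B_1A_1\cdots B_jA_j)\,\mathrm{tr}(B_1'A_{\pi(1)}\cdots B_j'A_{\pi(j)})\big],$$
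where $\pi$ runs over all permutations.

We use the standard polygon expansion. Regard each trace as a $j$-gon whose sides are the $A$'s and whose corners are the $B$'s. Formula (4.1) glues each side to its partner in one of two directions. A gluing contributes one trace for each class of identified corners, and every class contains corners of both polygons. Thus a gluing gives at most $j$ traces. It gives exactly $j$ only for the $2j$ rotations and reflections, and then each trace has the form $\mathrm{tr}(B_lB'_{l'})$.

If all the $B$'s equal $I_m$, then
$$\Gamma\le2j\,m(m+2)\cdots(m+2j-2). \tag{4.2}$$
Indeed, the corners of the first polygon form a fixed matching of its $2j$ side-ends. Through the gluing, the corners of the second polygon form another matching. The classes are the cycles of their union. A gluing is determined by the second matching and the image of one side-end, so each matching occurs at most $2j$ times. The sum of $m^{\#\text{cycles}}$ over all matchings is $E[(\chi_m^2)^j]$, which proves (4.2).

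**[2] The basic identity and proof of Theorem 2.1.** Let $\xi_1,\dots,\xi_p$ be independent standard normal $m$-vectors. The matrices $A_i=\xi_i\xi_i^t-I_m$ satisfy (4.1). For a set $I$ of size $j$, define
$$H_I=\frac1{2\,j!}\sum\mathrm{tr}(A_{i_1}\cdots A_{i_j}),$$
where the sum is over the orderings of $I$. In particular, $H_i=(\|\xi_i\|^2-m)/2$ is the score of $\sqrt{\sigma_i}\,\xi_i$ for the parameter $\log\sigma_i$.

Integrating $H_I$ over any one $\xi_i$, $i\in I$, gives zero. So the $H_I$ are centered and mutually orthogonal. By (4.2),
$$E[H_I^2]\le\gamma_j:=\frac{m(m+2)\cdots(m+2j-2)}{2(j-1)!}. \tag{4.3}$$

**Lemma 4.1** *Let $\sigma_i$, $i\in I$, be positive and distinct. Put*
$$G_I=\sum_{i\in I}\sigma_i\xi_i\xi_i^t,\qquad e_{I,i}(\sigma)=\prod_{l\in I\setminus\{i\}}\frac{\sigma_l}{\sigma_i-\sigma_l}.$$
*Then $E[H_I\mid G_I]=\sum_{i\in I}e_{I,i}(\sigma)\,E[H_i\mid G_I]$.*

**Proof.** Let $B$ be a purely imaginary symmetric matrix. A Gaussian integral gives
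$$E[A_i\,e^{\sigma_i\xi_i^tB\xi_i/2}]=\sigma_iB(I_m-\sigma_iB)^{-1}\,E[e^{\sigma_i\xi_i^tB\xi_i/2}].$$
The matrices on the right commute. By partial fractions,
$$\prod_{i\in I}\frac{\sigma_iz}{1-\sigma_iz}=\sum_{i\in I}e_{I,i}(\sigma)\frac{\sigma_iz}{1-\sigma_iz}.$$
Substitute $B$ for $z$, take traces and use independence. This yields
$$E\Big[\Big(H_I-\sum_{i\in I}e_{I,i}H_i\Big)e^{\mathrm{tr}(BG_I)/2}\Big]=0$$
for every $B$. Uniqueness of the Fourier transform proves the lemma. □

To prove Theorem 2.1, take $m=n$. The nonzero eigenvalues of $nS$ are distributed as those of $\sum_i\sigma_i\xi_i\xi_i^t$. Since $h$ is square integrable, we may differentiate under the integral to get $E[hH_i]=\sigma_i\,\partial\psi/\partial\sigma_i$. Given the $\xi_l$ with $l\notin I$, the statistic $h$ is a function of $G_I$. Hence
$$E[hH_I]=\sum_{i\in I}e_{I,i}\,\sigma_i\,\partial\psi/\partial\sigma_i.$$
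Bessel's inequality and (4.3) give the theorem.

**[3] Proofs of Theorem 2.2(i) and Lemma 3.1.** Form $g=\lfloor N/m\rfloor$ disjoint blocks of size $m=\lfloor\sqrt N\rfloor$. Write their sample covariance matrices as $S_l=F(I+E_l)F^t$. By (2.2), for symmetric $B$,
$$E[(\mathrm{tr}\,BE_l)^2]=\frac{2}{m-1}\mathrm{tr}\,B^2+\frac1m\sum_i(E[u_{1i}^4]-3)B_{ii}^2. \tag{4.4}$$
This formula holds for any block size, including $m=N$.

Let $U^*$ be the average of $\mathrm{tr}(S_{l_1}\cdots S_{l_k})$ over distinct $l_1,\dots,l_k$. Averaging $U^*$ over permutations of the sample gives $U_k$. Thus $\mathrm{Var}(U_k)\le\mathrm{Var}(U^*)$.

Let $\Omega=F^tF$, which has the same eigenvalues as $\Sigma$. Let $P_j$ be the symmetrization of the multilinear form
$$\frac kj\sum_{\substack{m_1+\dots+m_j=k\\ m_l\ge1}}\mathrm{tr}(\Omega^{m_1}E_1\cdots\Omega^{m_j}E_j).$$
Expanding the product shows that $U^*-\theta_k$ is the sum over $j$ of the degenerate U-statistics with kernels $P_j$. Therefore
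$$\mathrm{Var}(U^*)=\sum_{j=1}^k\binom gj^{-1}E[P_j(E_1,\dots,E_j)^2].$$

Let $A_l$ be as in (4.1), of size $p$, and let $\Xi_l$ be diagonal with standard normal entries, all independent. By (4.4), the covariance of $\sqrt{m-1}\,E_l$ is dominated by that of $Z_l=A_l+\sqrt\kappa\,\Xi_l$. Replacing one argument at a time, we obtain
$$\mathrm{Var}(U^*)\le(1+Cn^{-1/2})\sum_{j=1}^k\frac{j!}{n^j}E[P_j(Z_1,\dots,Z_j)^2]. \tag{4.5}$$

Expand each $Z_l$ into its two parts. The resulting terms are orthogonal. In the term containing only $A$'s, the $2j$ rotations and reflections of [1] give exactly the $j$th summand of (2.3). For $j=1$, the term with $\Xi_1$ gives at most $\kappa k^2\theta_{2k}/n$.

We claim that each remaining term is bounded by a sum of boundedly many expressions
$$Cn^{-j}\theta_{d_1}\cdots\theta_{d_l},\qquad 1\le l\le j-1,\quad d_i\ge2,\quad \sum_i d_i=2k. \tag{4.6}$$
For the other gluings this follows from [1]. Now take a trace with $j\ge2$ that contains a diagonal factor, say between $\Omega^{m_1}$ and $\Omega^{m_2}$. Its second moment is at most a constant times the sum of its squared coefficients, which is
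$$\sum_i(\Omega^{2m_1})_{ii}(\Omega^{2m_2})_{ii}\prod_{l\ge3}\theta_{2m_l}\le\theta_{2m_1+2m_2}\prod_{l\ge3}\theta_{2m_l}.$$
Here we used Hölder's inequality for the spectral measure of $\Omega$ at each coordinate vector. This proves the claim.

By homogeneity we may take $\theta_2=n$. Then $\nu=n^{-1}\sum_i\sigma_i^2\delta_{\sigma_i}$ is a probability measure, and $\theta_d=n\int y^{d-2}d\nu$. By Hölder's inequality,
$$\theta_{d_1}\cdots\theta_{d_l}\le n^l\int y^{2k-2l}d\nu\le n^l(1+\theta_{2k}/n)\le n^lV_k.$$
So (4.6) is $O(V_k/n)$, which proves Theorem 2.2(i).

For Lemma 3.1, note that $S$ is the permutation average of $g^{-1}\sum_lS_l$. The same argument therefore applies to $pW$, with $k=2$ and with $P_1(E)$ replaced by $\mathrm{tr}[\Omega(\Omega-a_1I)E]$. The remainder $O(V_2/n)$ is negligible because $q\asymp a_4$. The bound for $\hat a_1$ follows from (4.4). Finally, $a_4/p\le a_2^2$, so $\hat a_1/a_1$, $\tilde a_2/a_2$ and, by (2.7), $\hat a_2/a_2$ all tend to one in probability. The last claims follow from (3.2) and $v\asymp a_2$.

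**[4] Choice of a starting spectrum.** We turn to the lower bound in Theorem 2.2(ii). Fix a small $\eta>0$ and a large $L$. Constants $C_0$ depend only on $k$ and $\kappa$, and in [7] also on $\tau_0$. Constants $C$ may depend in addition on $\eta$ and $L$.

Multiply the eigenvalues of $e^{\varepsilon-2\eta}\Sigma_0$ by independent factors whose logarithms are uniform on $[-\eta,\eta]$, and call the results $\sigma_i$. Call a set *separated* if $|\log(\sigma_i/\sigma_l)|\ge\eta^2$ for all its distinct members. A given set of size at most $k$ fails to be separated with probability at most $k^2\eta$. We can thus fix a realization for which the non-separated tuples of distinct indices contribute at most $C_0\eta V_k$ to (2.3).

Rescale the whole problem so that $\sum_i\sigma_i^2=n$. Then $V_k\ge2k$. We discard two more kinds of tuples with $j\ge2$, using $\phi_k(y)\le C_0(\max_l y_l)^{k-j}\prod_l y_l$. Tuples containing some $\sigma_i>1/\eta$ contribute at most
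$$C_0\sum_{j=2}^k\frac1n\sum_{\sigma_i>1/\eta}\sigma_i^{2k-2j+2}\le C_0\eta^2V_k .$$
The other tuples with a repeated index contribute at most $C/n$.

Let $\mathcal I$ consist of the separated sets $I$ with $2\le|I|\le k$ and $\max_{i\in I}\sigma_i\le1/\eta$. From now on take $m=N$ in (4.3), and put
$$\kappa'=(1-\eta)\kappa,\qquad \beta_i=k\sigma_i^k,\qquad \beta_I=k\,\phi_k((\sigma_i)_{i\in I}),$$
$$s^2=\frac{2+\kappa'}{N}\sum_i\beta_i^2+\sum_{I\in\mathcal I}\frac{\beta_I^2}{\gamma_{|I|}}. \tag{4.7}$$
The preceding estimates show that, for large $n$, $s\ge1$ and
$$s^2\ge(1-C_0\eta)\,e^{2k\varepsilon}V_k(\Sigma_0). \tag{4.8}$$

Set $c_i=2\beta_i/(Ns)$ and $c_I=\beta_I/(\gamma_{|I|}s)$. Then
$$\sum_ic_i^2\le\frac2N,\qquad |c_I|\le\frac{C\sigma_I}{n^{|I|}},\qquad \Big(1+\frac{\kappa'}2\Big)\sum_ic_i\beta_i+\sum_Ic_I\beta_I=s. \tag{4.9}$$
Here and below, sums over $I$ run over $\mathcal I$.

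**[5] A least favorable path.** Define $\sigma(t)$ by $\sigma(0)=\sigma$ and
$$\frac d{dt}\log\sigma_i(t)=f_i:=c_i+\sum_{I\ni i}c_I\,e_{I,i}(\sigma(t)). \tag{4.10}$$
As long as $\max_i|\log(\sigma_i(t)/\sigma_i)|\le\eta^2/4$, separation gives
$$|e_{I,i}(\sigma(t))|\le C\prod_{l\in I\setminus\{i\}}\min(1,\sigma_l/\sigma_i). \tag{4.11}$$

Put $\Delta_i=\sum_{I\ni i}|c_Ie_{I,i}|$ and
$$\Delta=\sum_{j=2}^{\max(k,2)}\frac{\theta_1^{j-2}}{n^{j-1}}=\sum_{j=2}^{\max(k,2)}\Big(\frac{r^{j-2}}{n^j}\Big)^{1/2},$$
where $\theta_1$ and $r$ are evaluated at $\sigma$. Then $\Delta\ge1/n$, and $\Delta\to0$ by (2.4).

In (4.11), use the bound $\sigma_l/\sigma_i$ for one factor and the bound $1$ for the others. Alternatively, use $\sigma_l/\sigma_i$ for every factor. With (4.9), these two choices give
$$\Delta_i\le C\Delta,\qquad \sigma_i^{k-2}\Delta_i\le C/n. \tag{4.12}$$
Hence $\max_i|f_i|\to0$. The solution exists on $[0,L]$ for large $n$, and $\sigma_i(t)=\sigma_i(1+o(1))$ uniformly in $i$ and $t$.

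The term of $V_k$ involving $\kappa$ will come from rare large observations. Put
$$\Lambda=\Delta^{-1/2},\qquad \pi_i=\Lambda c_i^2,\qquad \lambda_i=(\kappa'/\pi_i)^{1/2},\qquad \pi_i(t)=\pi_i(1+t\lambda_ic_i/2).$$
Since $\Lambda\to\infty$ and $\Lambda\le\sqrt n$, the quantities $\pi_i$, $\lambda_ic_i$ and $\lambda_i\pi_i$ tend to zero uniformly.

Let the $p\times N$ data matrix $X$ have entries
$$X_{ij}=\sqrt{\sigma_i(t)}\,\xi_{ij}+\sqrt{\sigma_i\lambda_i}\,\omega_{ij}. \tag{4.13}$$
Here the $\xi_{ij}$ are standard normal, $\omega_{ij}$ equals $\pm1$ with probability $\pi_i(t)/2$ each and is zero otherwise, and all variables are independent. The covariance matrix is diagonal, with entries
$$\tilde\sigma_i=\sigma_i(t)+\sigma_i\lambda_i\pi_i(t)=\sigma_i(1+o(1)),\qquad \frac{d\tilde\sigma_i}{dt}=\sigma_i(t)f_i+\frac{\kappa'}2\sigma_ic_i. \tag{4.14}$$
The fourth cumulant of $X_{ij}$ is at most $\sigma_i^2\lambda_i^2\pi_i(t)=\kappa'\sigma_i^2(1+o(1))$. So for large $n$ these distributions, and all their rotations, belong to $\mathcal P_\kappa$. If $\kappa=0$, then $\lambda_i=0$ and they are normal.

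We next compute the speed of $\theta_k=\sum_i\tilde\sigma_i^k$. The formula for divided differences of $y^{k-1}$ gives $\sum_{i\in I}e_{I,i}(\sigma)k\sigma_i^k=\beta_I$. Expand $d\theta_k/dt$ by (4.10) and (4.14), and replace $\sigma(t)$ and $\tilde\sigma$ by $\sigma$. This changes each summand by a factor $1+o(1)$. The summands involving $c_i$ are positive. Those involving $c_I$ have bounded absolute sum, because $|e_{I,i}|\sigma_i^k\le C\sigma_I$ and $\sum_I|c_I|\sigma_I\le C$. By (4.9),
$$d\theta_k/dt=s(1+o(1)). \tag{4.15}$$

**[6] Information along the path and proof of Theorem 2.2(ii).** Let $h(X)$ be bounded and invariant under $X\mapsto OX$ for orthogonal $O$. Then $h$ is a function of $X^tX$. Differentiate the joint density of the normal part of (4.13) and $\omega$. This gives
$$\frac d{dt}E_t[h]=E_t\Big[h\Big(\ell+\sum_if_iH_i\Big)\Big],$$
where $\ell$ is the score of $\omega$. Its variance is
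$$E[\ell^2]=N\sum_i\frac{(\pi_i\lambda_ic_i/2)^2}{\pi_i(t)(1-\pi_i(t))}=(1+o(1))\frac{\kappa'}{Ns^2}\sum_i\beta_i^2. \tag{4.16}$$
The variance of the full score can diverge. Invariance allows us to replace it by a smaller variable.

Let $\mathcal M$ be the set of rows in which $\omega$ is not identically zero. Let $\chi_I$ be the indicator that $I\cap\mathcal M$ is empty. Condition on $\omega$ and on the rows outside $I$. If $\chi_I=1$, then $h$ is a function of $\sum_{i\in I}\sigma_i(t)\xi_i\xi_i^t$, and Lemma 4.1 applies. Therefore
$$\frac d{dt}E_t[h]=E_t[h\zeta],\qquad \zeta=\ell+\sum_ic_iH_i+\sum_I\chi_Ic_IH_I+\sum_iR_iH_i, \tag{4.17}$$
where $R_i=\sum_{I\ni i}(1-\chi_I)c_Ie_{I,i}$. We have $E[\zeta]=0$. The first three parts of $\zeta$ are orthogonal. By (4.3), (4.7) and (4.16), their total variance is at most $1+o(1)$.

The last part has variance $(N/2)\sum_iE[R_i^2]$. For $l\ne i$, the sets containing both $i$ and $l$ contribute at most $C\sigma_i\Delta/n$ to $\Delta_i$. Hence
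$$|R_i|\le\Delta_i1\{i\in\mathcal M\}+C|\mathcal M|\sigma_i\Delta/n.$$
We have $E[|\mathcal M|^2]\le C\Lambda^2$ and $P(i\in\mathcal M)\le2N\pi_i\le C\Lambda\sigma_i^{2k}/n$. Also $\Delta_i=0$ if $\sigma_i>1/\eta$. By (4.12),
$$N\sum_iE[R_i^2]\le\frac{C\Lambda}{n^2}\sum_{\sigma_i\le1/\eta}\sigma_i^4+C\Lambda^2\Delta^2\le\frac{C\Lambda}{n}+C\Delta\to0.$$
We conclude that, uniformly on $[0,L]$,
$$E_t[\zeta^2]\le1+o(1). \tag{4.18}$$

Now take any estimator of $\theta_k$ with maximum risk $R$ on $\mathcal P_\kappa$, or on $\mathcal N$ if $\kappa=0$. Clip it to the range of $\theta_k$ on $\Theta$ and average it over rotations. By Jensen's inequality, the resulting bounded invariant statistic $h$ has risk at most $R$ along the path.

By (4.17) and (4.18), $|dE_t[h]/dt|\le(1+o(1))\sqrt R$. The bias at each endpoint is at most $\sqrt R$ in absolute value. Comparing with (4.15),
$$Ls(1+o(1))\le(L+2)\sqrt R .$$
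Use (4.8), and let $n\to\infty$, then $L\to\infty$, then $\eta\to0$. This proves the lower bound in (2.5). The upper bound follows from part (i).

**[7] Lower bounds in Theorems 3.1 and 3.2.** By (3.1), an estimator must estimate $a_1$ and predict the random quantity $b$. We use one direction for each task.

*The two directions.* Take a maximizer of $\rho$ on $\Theta$. Move its log-eigenvalues by at most $2\eta$, so that they are within $\varepsilon-2\eta$ of those of $\Sigma_0$. Then perturb, rescale and define $\mathcal I$ as in [4], with $k=2$. Since $v\asymp a_2$ and $q\asymp a_4$, the value of $\rho$ at the starting spectrum is at least $(1-C_0\eta)\bar\rho$. Below, $D$ denotes its value at that spectrum.

Define $s,c_i,c_I$ as in [4], now from
$$\beta_i=\sigma_i(\sigma_i-a_1),\qquad \beta_{\{i,l\}}=2\sigma_i\sigma_l .$$
For the second direction, put $s'^2=(2+\kappa')\theta_2/N$ and $c_i'=2\sigma_i/(Ns')$. The discarded pairs contribute at most $C_0\eta V_2$, and $V_2\asymp pq/n+\theta_2^2/n^2$. Hence, for large $n$, $s\ge1$ and
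$$(1-C_0\eta)\bar\rho\le\frac{s'^2}{p^2}+\frac{s^2}{p^2D}\le\bar\rho,\qquad \frac{\theta_4}{n}\le Cs^2. \tag{4.19}$$

For $(t,t')\in[0,L]^2$, run (4.10) for time $t$ from the initial values $\sigma_ie^{t'c_i'}$. Use the data (4.13), with $\lambda_i=(\kappa'/\pi_i)^{1/2}$ and
$$\pi_i=\Lambda(c_i^2+c_i'^2),\qquad \pi_i(t,t')=\pi_i\{1+\lambda_i(tc_i+t'c_i')/2\}.$$
Here $\Delta=1/n$. Relations (4.14), (4.17) and (4.18) hold for the $t$-derivative as before. The only change is that the bound $N\sum_iP(i\in\mathcal M)\Delta_i^2\le C\Lambda/n$ now follows directly from $\Delta_i\le C/n$.

For the $t'$-derivative, let $z_i=\partial\log\sigma_i(t,t')/\partial t'$. Then $z=c'$ at $t=0$. Differentiating (4.10) gives
$$\frac{\partial z_i}{\partial t}=-\sum_{l:\{i,l\}\in\mathcal I}c_{\{i,l\}}\frac{\sigma_i\sigma_l}{(\sigma_i-\sigma_l)^2}(z_i-z_l),$$
with the $\sigma$'s evaluated at $(t,t')$. The coefficient matrix is symmetric with absolute row sums $O(1/n)$, so $\|z-c'\|\le C\|c'\|/n$. It follows that the $t'$-score has variance $1+o(1)$, and that
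$$\partial(pa_1)/\partial t'=s'(1+o(1)). \tag{4.20}$$

*The random target.* Along the family, $pb=\sum_i(\tilde\sigma_i-a_1)S_{ii}$ and $E[b]=v$. Put $J=(1+\kappa'/2)\sum_ic_i\beta_i$. A pair $\{i,l\}$ moves $\sigma_i$ and $\sigma_l$ with opposite velocities $\pm c_{\{i,l\}}\sigma_i\sigma_l/(\sigma_i-\sigma_l)$. Thus
$$\frac{\partial(pv)}{\partial t}=2\sum_i(\tilde\sigma_i-a_1)\frac{\partial\tilde\sigma_i}{\partial t}=2J+\sum_Ic_I\beta_I+o(s).$$
The error is $o(s)$ by separation and by $\sum_i\sigma_i(\sigma_i+a_1)|c_i|\le C(\theta_4/n)^{1/2}\le Cs$.

We next compute $E[pb\,\zeta]$. The part $\ell+\sum_ic_iH_i$ of $\zeta$ is the score of the motion without pair terms. Since $E[S_{ii}]=\tilde\sigma_i$, it contributes $J+o(s)$. Each $\chi_IH_I$ is orthogonal to every $S_{ii}$. The last part of $\zeta$ contributes $o(s)$, because $\mathrm{Var}(pb)\le Cs^2$. By (4.9) and (4.17), every bounded invariant $h$ therefore satisfies
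$$E[(h-pb)\zeta]=\frac{\partial}{\partial t}E[h-pb]+s(1+o(1)). \tag{4.21}$$

*Truncation.* Let $a_*$ and $v_*$ be the values of $a_1$ and $v$ at $(0,0)$. Put
$$Y=\bar\rho^{-1/2}\Big(a_1-a_*,\ \frac{b-v_*}{\sqrt D}\Big),\qquad \widehat Y=\bar\rho^{-1/2}\Big(\alpha-a_*,\ \frac{w_1d^2-v_*}{\sqrt D}\Big).$$
We claim that $E\|Y\|^4\le C$ on the square.

By the formulas above and the Cauchy–Schwarz inequality, both partial derivatives of $pa_1$ are $O(s')$, and both of $pv$ are $O(s)$. So $E[Y]$ is bounded. For the fluctuation, Rosenthal's inequality gives
$$E[(S_{ii}-\tilde\sigma_i)^4]\le C\sigma_i^4(N^{-2}+N^{-3}\pi_i^{-1}).$$
Put $g_i=\sigma_i|\tilde\sigma_i-a_1|$. Since $a_1s'\le Cs$, we have $g_i\le CNs(|c_i|+|c_i'|)$. Thus $\sum_ig_i^2\le CNs^2$ and $g_i^2\le CN^2s^2\pi_i$. The rows are independent, so $E[(pb-pv)^4]\le Cs^4$. This proves the claim.

Suppose that a ridge-type estimator has $\sup E[\min\{\mathrm{Reg}/\bar\rho,M\}]=R$. By (3.1),
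$$\|\widehat Y-Y\|^2\le\max(1,d^2/D)\,\mathrm{Reg}/\bar\rho,$$
and $d^2/D\to1$ in probability. Project $\widehat Y$ onto the disc of radius $\sqrt M/2$ about zero. If $Y$ is in this disc, the new squared error is at most $\min(\|\widehat Y-Y\|^2,M)$. Otherwise it is at most $4\|Y\|^2$.

The target $Y$ is unchanged when the data and $\Sigma$ are rotated together. Averaging over rotations thus gives a bounded invariant statistic whose mean squared error for $Y$ is at most
$$R'=R+C/M+o(1)$$
on the square, where $C$ does not depend on $M$.

*Conclusion.* Let $\epsilon_1$ and $\epsilon_2$ be the root mean squared errors of its two coordinates, averaged over the square. Then $\epsilon_1^2+\epsilon_2^2\le R'$. For the first coordinate, integrate over $t'$ and use (4.20). For the second, integrate (4.21) over $t$. As in [6], the endpoint biases are at most $\sqrt{R'}$, and we get
$$\epsilon_1\ge\frac{s'}{p\sqrt{\bar\rho}}-\frac{2\sqrt{R'}}L-o(1),\qquad \epsilon_2\ge\frac{s}{p\sqrt{D\bar\rho}}-\frac{2\sqrt{R'}}L-o(1).$$
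By (4.19),
$$(1+3/L)\sqrt{R'}\ge(1-C_0\eta)^{1/2}-o(1).$$
Let $n\to\infty$, $M\to\infty$, $L\to\infty$ and $\eta\to0$, in this order. This proves the lower bound in (3.6). For $\kappa=0$ only normal distributions were used, so the lower bound in Theorem 3.1 follows as well.

## 5 Concluding Remarks

Under (2.4), the higher-order terms in the variance of $U_k$ cannot be reduced in the minimax sense by accepting bias. They enter with their full constants, even when they are much larger than the Cramér–Rao term. For $\mathrm{tr}\,\Sigma^2$ this holds for every dimension and spectrum. Away from sphericity, the same argument gives the exact cost of choosing ridge-type weights from the data, and under normality it separates two weights that agree to first order.

The results have three limits. The non-normal lower bounds concern the worst case over (2.1) and (2.2), and do not assert efficiency for a specified non-normal law. Theorem 3.2 concerns truncated regret. Finally, we have not treated the ridge problem when $\tau\to0$, or found the minimax constant when $r^{k-2}/n^k$ has a positive limit.

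## References

[1] Banerjee, D., and Ma, Z. (2022). Optimal signal detection in some spiked random matrix models: likelihood ratio tests and linear spectral statistics. *Ann. Statist.*, **50**, 1910–1932.

[2] Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*, **8**, 1–14.

[3] Deitmar, B. (2025). Estimation of population linear spectral statistics by Marchenko–Pastur inversion. arXiv:2504.03390.

[4] Fisher, T.J., and Sun, X. (2011). Improved Stein-type shrinkage estimators for the high-dimensional multivariate normal covariance matrix. *Comp. Statist. Data Analysis*, **55**, 1909–1918.

[5] Himeno, T., and Yamada, T. (2014). Estimations for some functions of covariance matrix in high dimension under non-normality and its applications. *J. Multivariate Analysis*, **130**, 27–44.

[6] Hodges, J.L., and Lehmann, E.L. (1951). Some applications of the Cramér–Rao inequality. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 13–22.

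[7] Ikeda, Y., Kubokawa, T., and Srivastava, M.S. (2016). Comparison of linear shrinkage estimators of a large covariance matrix in normal and non-normal distributions. *Comp. Statist. Data Analysis*, **95**, 95–108.

[8] Koltchinskii, V. (2024). Estimation of trace functionals and spectral measures of covariance operators in Gaussian models. arXiv:2402.11321.

[9] Kong, W., and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.*, **45**, 2218–2247.

[10] Kubokawa, T., and Srivastava, M.S. (2013). Optimal ridge-type estimators of covariance matrix in high dimension. Discussion Paper CIRJE-F-906, University of Tokyo.

[11] Ledoit, O., and Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. *J. Multivariate Analysis*, **88**, 365–411.

[12] Li, Y., Nguyen, H.L., and Woodruff, D.P. (2014). On sketching matrix norms and the top singular vector. *Proc. ACM–SIAM Symp. Discrete Algorithms*, 1562–1581.

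[13] Onatski, A., Moreira, M.J., and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.*, **41**, 1204–1231.

[14] Srivastava, M.S. (2005). Some tests concerning the covariance matrix in high dimensional data. *J. Japan Statist. Soc.*, **35**, 251–272.
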